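\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Cm}{{\mathbb{C}_-}}
\newcommand{\re}{\operatorname{Re}}

\title{A Sharp Splitting Theorem for\\ Bisimulation Functions of Linear Systems\\
\vspace{0.5cm}
{\large {\it Technical Note}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Compositional analysis replaces each subsystem by a short summary of its behavior. In Girard's composition theorem for bisimulation functions, the summary is a decay rate $\lambda$ and an input coefficient $\gamma$, and the ratio $\gamma/\lambda$ enters a small gain condition. The theorem remains valid if a bisimulation function is split into several functions, each with its own rate, and the ratios are added. We determine, in the worst case and up to absolute constants, how much this achieves for stable linear systems of dimension $n\ge2$. With fewer than $n$ functions, the best gain can exceed the $H_\infty$ norm by an arbitrarily large factor. With $n$ functions, a factor $O(n\log n)$ can always be achieved, whatever the time scales of the system. This order is optimal: for some systems with $O(\log n)$ inputs, no number of functions does better.
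\end{abstract}

\section{Introduction}

A large system is usually analyzed through summaries of its components. A summary is useful if it is short and if it does not overstate the sensitivity of the component by too much. These two requirements conflict when a component has several time scales, as most analog circuits do.

Bisimulation functions~\cite{GP07} bound the distance between two trajectories of a system. In~\cite{Girard}, Girard summarizes such a function by a rate $\lambda$ and an input coefficient $\gamma$. He proves that the functions of two interconnected subsystems can be composed when $\frac{\gamma_1\gamma_2}{\lambda_1\lambda_2}<1$. However, $\lambda$ is limited by the slowest mode, whereas $\gamma$ must account for the fastest response. A natural remedy is to bound the distance by a sum of functions, each with its own pair $(\lambda_k,\gamma_k)$. The composition theorem then holds with the gain $\Gamma=\sum_k\gamma_k/\lambda_k$. We ask how many functions are needed and how small $\Gamma$ can be made.

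The use of several functions goes back to Bellman and Matrosov~\cite{Bellman,Matrosov}. Small gain theorems for networks and for vector Lyapunov functions~\cite{DRW,KJ}, and positive comparison systems~\cite{SZP}, give sufficient conditions of this kind. Dissipativity offers a different summary, based on quadratic supply rates~\cite{ZA}. For a single rate, quadratic bounds are compared with exact transient peaks in~\cite{Sim}.

The closest quantitative results concern the impulse response of a stable linear system of dimension $n$ and $H_\infty$ norm $h$. Its $L_1$ norm is at most $2nh$~\cite{BD,GCP}. In the scalar case, it is even a series of exponentials whose $L_1$ norms add up to $O(nh)$, by the theory of nuclear Hankel operators~\cite{CR,Peller}. These exponentials need not be modes of the system, so they do not define functions of its state. The expansion in modes does define such functions, but its cost is unbounded when eigenvalues approach each other. To our knowledge, no bound on the best $\Gamma/h$ in terms of $n$ alone was available.

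In this note, we prove the following for stable linear systems of dimension $n\ge2$.
\begin{itemize}
\item With fewer than $n$ functions there is no such bound, even if the differential inequalities are coupled as in a vector Lyapunov function (Theorem~\ref{th:few}).
\item With at most $n$ functions, one can always achieve $\Gamma\le400\,n(9+\log_2n)\,h$ (Theorem~\ref{th:upper}).
\item For large $n$, there are systems with $O(\log n)$ inputs for which $\Gamma\ge c\,h\,n\log n$ for any number of functions, where $c>0$ is an absolute constant (Theorem~\ref{th:lower}). This bound concerns uncoupled inequalities.
\end{itemize}
Thus the order $n$ suggested by the classical estimates cannot be reached, and the excess is exactly a logarithm.

We begin by defining split bisimulation functions and composing them. We then prove the three results in the order above and draw the consequences for interconnections.

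\section{Composition of Split Bisimulation Functions}

Consider a system $\Sigma:\dot x(t)=f(x(t),u(t))$ with state in $\R^n$ and locally bounded measurable inputs. Vectors carry the Euclidean norm and matrices the induced norm.

\begin{definition}\label{def:split}
A split bisimulation function of order $r$ for $\Sigma$ is a family of locally Lipschitz functions $V^1,\dots,V^r:\R^n\times\R^n\to\R^+$, with numbers $\lambda_k>0$ and $\gamma_k\ge0$, such that
\begin{equation}\label{eq:cover}
\|x-x'\|\le V^1(x,x')+\dots+V^r(x,x')
\end{equation}
and, along any two trajectories $x,x'$ with inputs $u,u'$, for almost all $t$,
\begin{equation}\label{eq:decay}
\frac{d}{dt}V^k(x,x')\le-\lambda_kV^k(x,x')+\gamma_k\|u-u'\|,\qquad k=1,\dots,r.
\end{equation}
Its gain is $\Gamma=\sum_k\gamma_k/\lambda_k$. For $r=1$, we speak of a bisimulation function.
\end{definition}

For $r=1$, this is the definition of~\cite{Girard} with smoothness relaxed. The relaxation is needed: if $f(0,0)=0$, then (\ref{eq:decay}) forces $V^k(0,0)=0$, and (\ref{eq:cover}) prevents the sum from being differentiable there. We do not require the functions to be convex or homogeneous, or to depend only on $x-x'$. Integrating (\ref{eq:decay}) gives
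\begin{equation}\label{eq:int}
V^k(x(t),x'(t))\le e^{-\lambda_kt}V^k(x(0),x'(0))+\gamma_k\int_0^te^{-\lambda_k(t-s)}\|u(s)-u'(s)\|\,ds.
\end{equation}
Hence two trajectories stay within $\Gamma\|u-u'\|_\infty$ of each other, up to a decaying term.

Now let $\Sigma_1$ and $\Sigma_2$ be two systems. As in~\cite{Girard}, their interconnection is obtained by setting $u_1=[x_2,w_1]$ and $u_2=[x_1,w_2]$. Its state is $x=[x_1,x_2]$ and its input is $w=[w_1,w_2]$. The following extension of Girard's theorem uses the usual small gain argument and is included for completeness.

\begin{theorem}\label{th:comp}
Let $(V_i^k)_k$ be a split bisimulation function for $\Sigma_i$, with rates $\lambda_{i,k}$ and gain $\Gamma_i$, $i=1,2$. If $\Gamma_1\Gamma_2<1$, then a positive linear combination of the $V_i^k$ is a bisimulation function for the interconnection.
\end{theorem}

{\it Proof}: Choose $\alpha_1>\alpha_2\Gamma_2$ and $\alpha_2>\alpha_1\Gamma_1$, scaled so that $\alpha_i\ge\max_k\lambda_{i,k}$. Put $S_i=\sum_kV_i^k$ and $V=\sum_{i,k}\alpha_iV_i^k/\lambda_{i,k}$. Then $V\ge S_1+S_2\ge\|x-x'\|$. Since $\|u_1-u_1'\|\le S_2+\|w-w'\|$, and symmetrically for $u_2$,
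$$
\dot V\le-(\alpha_1-\alpha_2\Gamma_2)S_1-(\alpha_2-\alpha_1\Gamma_1)S_2+(\alpha_1\Gamma_1+\alpha_2\Gamma_2)\|w-w'\|.
$$
This gives (\ref{eq:decay}), because $V$ is at most a constant multiple of $S_1+S_2$.~$\blacksquare$

\section{Splitting for Linear Systems}

From now on, we consider stable linear systems
$$
\Sigma:\dot x(t)=Ax(t)+Bu(t),\qquad h(\Sigma)=\sup_{\omega\in\R}\|(i\omega I-A)^{-1}B\|,
$$
where $A\in\R^{n\times n}$ is Hurwitz and $B\ne0$. Applying (\ref{eq:int}) to short input pulses from the origin shows that $\|e^{At}B\|\le\sum_k\gamma_ke^{-\lambda_kt}$. In particular, every gain satisfies $\Gamma\ge h(\Sigma)$.

We write $\Cm=\{\re z\le0\}$ and $\|g\|_p^p=\frac1{2\pi}\int_\R|g(i\omega)|^p\,d\omega$. For $\mu=-a+i\xi$ with $a>0$, put
$$
b_\mu(z)=\frac{z-\mu}{z+\bar\mu},\qquad P_a(\omega)=\frac{2a}{a^2+\omega^2}.
$$
Then $|b_\mu|\le1$ on $\Cm$, with equality on the imaginary axis, and
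\begin{equation}\label{eq:delay}
(b_\mu'/b_\mu)(i\omega)=P_a(\omega-\xi).
\end{equation}
A Blaschke product is a finite product of such factors. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Fewer than $n$ Functions}

Our first bound holds for a wider class. A {\it vector bisimulation function} of order $r$ is a locally Lipschitz map $V$ with values in $(\R^+)^r$ such that
$$
\|x-x'\|\le p^TV(x,x'),\qquad \dot V\le MV+\gamma\|u-u'\|.
$$
Here $p,\gamma\in(\R^+)^r$, and $M$ is Hurwitz with nonnegative off-diagonal entries. The gain is $\Gamma=-p^TM^{-1}\gamma$. Definition~\ref{def:split} is the case where $M$ is diagonal and all entries of $p$ equal one. The example is a bank of first order filters.

\begin{theorem}\label{th:few}
Let $\kappa>1$ and $a_j=\kappa^j$. The system $\dot x_j=a_j(u_j-x_j)$, $j=1,\dots,n$, has $h(\Sigma)=1$. Each of its vector bisimulation functions of order $r<n$ has gain $\Gamma\ge(\sqrt\kappa-1)/6$.
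\end{theorem}

{\it Proof}: The transfer matrix is diagonal with entries $a_j/(z+a_j)$, so $h(\Sigma)=1$. Let $g(t)=p^Te^{Mt}\gamma$, so that $\int_0^\infty g=\Gamma$. Since $e^{Mt}$ has nonnegative entries, the differential inequality can be integrated. This gives first $V(0,0)=0$, and then $\|x(t)\|\le\int_0^tg(t-s)\|u(s)\|\,ds$ when $x(0)=0$. Short pulses on the input $u_j$ yield $g(t)\ge a_je^{-a_jt}$. Define the $n\times n$ matrix
$$
Z_{ij}=\sqrt{a_ia_j}\int_0^{1/a_i}\!\!\int_0^{1/a_j}g(t+s)\,ds\,dt.
$$
Its rank is at most $r$, because $g(t+s)=(p^Te^{Mt})(e^{Ms}\gamma)$. We have $Z_{jj}\ge(1-e^{-1})^2>1/3$. Bounding the integral over the longer interval by $\Gamma$ gives $0\le Z_{ij}\le\Gamma\kappa^{-|i-j|/2}$. A singular matrix is not strictly diagonally dominant, so $1/3\le2\Gamma/(\sqrt\kappa-1)$.~$\blacksquare$

\subsection{A Construction with $n$ Functions}

Spectral projections separate time scales exactly, but they can have arbitrarily large norms. We replace them by rational functions of $A$ that are bounded on $\Cm$. The proof uses the Takenaka--Malmquist basis (see~\cite{HVW}) and a squaring device familiar from analytic partitions of unity~\cite{Bourgain}.

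Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$ with multiplicity. Put $a_j=-\re\mu_j$, order them so that $a_1\ge\dots\ge a_n$, and let
$$
\tau_j=\frac1{a_1}+\dots+\frac1{a_j},\qquad\text{so that }\ 1\le a_j\tau_j\le n.
$$
For a time scale $T>0$, define
$$
S(T)=\sum_{j:\,\tau_j>T}\min\Big(a_j,\frac1{4T}\Big),\qquad
W(T)=\sum_{j=1}^n\min\Big(1,\,4a_jT,\,\frac{3\tau_j}T\Big).
$$

\begin{lemma}\label{lem:cut}
Assume $h(\Sigma)=1$. Let $T>0$ and $\sigma=1/(4T)$. There is a complex matrix $R=R(T)$ such that $e^{\sigma t}(I-R)e^{At}$ is bounded on $t\ge0$ and
\begin{align}
\|Re^{At}B\|&\le4S(T)&&\text{for }t\ge0,\label{eq:slow}\\
\|(I-R)e^{At}B\|&\le12\,\frac{W(T)}T\,e^{-\sigma t}&&\text{for }t\ge4T.\label{eq:fast}
\end{align}
Moreover, $R=I$ if $\sigma\ge a_1$, and $R=0$ if $T\ge\tau_n$.
\end{lemma}

{\it Proof}: If $g$ is rational, strictly proper and has no pole in $\Cm$, Cauchy's formula gives, for $t\ge0$,
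\begin{equation}\label{eq:cauchy}
\|g(A)e^{At}B\|=\Big\|\frac1{2\pi}\int_\R g(i\omega)e^{i\omega t}(i\omega I-A)^{-1}B\,d\omega\Big\|\le\|g\|_1.
\end{equation}
Let $\theta=\prod_jb_{\mu_j}$. By the Cayley--Hamilton theorem, $\theta(A)=0$. Define
$$
\varphi_j(z)=1+\frac{2\min(a_j,\sigma)}{z+\bar\mu_j},\qquad
\varphi=\prod_{j:\,\tau_j>T}\varphi_j,\qquad R=\big(I-\varphi(A)^2\big)^2.
$$
If $T\ge\tau_n$, then $\varphi=1$ and $R=0$. If $\sigma\ge a_1$, then $\varphi=\theta$ and $R=I$.

We first prove (\ref{eq:slow}). Since $|a_j-2\min(a_j,\sigma)|\le a_j$, we have $|\varphi|\le1$ on the imaginary axis. Hence $|1-\varphi^2|^2\le2\re(1-\varphi^2)$ there. The function $1-\varphi^2-4S(T)/(1-z)$ is $O(z^{-2})$ at infinity and has no pole in $\Cm$, so its integral over the axis is zero. Therefore
$$
\|(1-\varphi^2)^2\|_1\le\frac2{2\pi}\int_\R\frac{4S(T)}{1+\omega^2}\,d\omega=4S(T),
$$
and (\ref{eq:slow}) follows from (\ref{eq:cauchy}).

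For the remaining claims we may assume $\sigma<a_1$. Let $d$ be the number of indices with $a_j>\sigma$. For $j\le d$, put $\nu_j=\mu_j+\sigma$, and let $\beta=b_{\nu_1}\cdots b_{\nu_d}$. We have $\varphi_j(z)=b_{\mu_j}(z)/b_{\nu_j}(z+\sigma)$ for $j\le d$, and $\varphi_j=b_{\mu_j}$ for $j>d$. Thus
\begin{equation}\label{eq:factor}
\varphi(z)=\frac{q(z)\theta(z)}{\beta(z+\sigma)},\qquad\text{where }\ q=\prod_{j:\,\tau_j\le T}\frac1{\varphi_j}.
\end{equation}
If $\tau_j\le T$, then $a_j\ge4\sigma$ and $|\varphi_j|\ge1-2\sigma/a_j$ on $\Cm$. It follows that $|q|\le(1-2\sigma T)^{-1}=2$ on $\Cm$.

The Takenaka--Malmquist functions $e_1,\dots,e_d\in L_2(0,\infty)$ are defined by
$$
\hat e_j(z):=\int_0^\infty e^{zt}e_j(t)\,dt=\frac{\sqrt{2(a_j-\sigma)}}{z+\bar\nu_j}\prod_{i<j}b_{\nu_i}(z).
$$
They form an orthonormal basis of the space $E$ spanned by the functions $t^le^{\bar\nu_jt}$, with $l$ less than the multiplicity of $\nu_j$. Put
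$$
k_t=\sum_{j\le d}\overline{e_j(t)}\,\hat e_j,\qquad K(t)=\|k_t\|_2^2=\sum_{j\le d}|e_j(t)|^2.
$$
The number $K(t)$ is the maximum of $|y(t)|^2$ over the unit ball of $E$. Left translations map this ball into itself, so $K$ is nonincreasing.

Expanding $t^le^{\bar\nu_jt}$ in the basis shows that $k_t(z)$ interpolates $e^{zt}$ at the points $\nu_j$, with multiplicity. The strictly proper function $k_t/\beta$ has poles only at these points. Consequently $(k_t-e^{zt})/\beta$ is entire. Also, $k_t/\beta$ belongs to the Hardy space $H_2$ of the right half-plane, so its norm on the line $\re z=\sigma$ is at most $\sqrt{K(t)}$. Define
$$
g_t(z)=q(z)\,\theta(z)\,(k_t/\beta)(z+\sigma).
$$
By (\ref{eq:factor}), the difference $g_t(z)-\varphi(z)e^{(z+\sigma)t}$ is $q\theta$ times an entire function. Hence $g_t$ has no pole in $\Cm$, and
$$
g_t(A)=e^{\sigma t}\varphi(A)e^{At},\qquad\|g_t\|_2^2\le4K(t).
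$$
Since $1-(1-\varphi^2)^2=(2-\varphi^2)\varphi^2$, we obtain
$$
e^{\sigma t}(I-R)e^{At}=\big((2-\varphi^2)\,g_{t/2}^2\big)(A).
$$
This matrix is bounded in $t$, because the coefficients $e_j(t)$ are bounded. By (\ref{eq:cauchy}), its product with $B$ has norm at most $12K(t/2)$. For $t\ge4T$,
$$
K(t/2)\le\frac1T\int_T^{2T}K(s)\,ds\le\frac1T\sum_{j\le d}\int_T^\infty|e_j(s)|^2\,ds.
$$
It remains to bound the last sum by $W(T)$. Each integral is at most $1$, and $1<4a_jT$ for $j\le d$. The bound $3\tau_j/T$ is trivial if $\tau_j>T$. If $\tau_j\le T$, then by the Cauchy--Schwarz inequality, Plancherel's theorem and (\ref{eq:delay}),
$$
T\int_T^\infty|e_j|^2\le\int_0^\infty s|e_j(s)|^2\,ds\le\|\hat e_j'\|_2\le\sum_{i\le j}\frac2{a_i-\sigma}\le3\tau_j.
$$
This proves (\ref{eq:fast}).~$\blacksquare$

\begin{theorem}\label{th:upper}
Every stable linear system of dimension $n$ has a split bisimulation function of order at most $n$, consisting of seminorms of $x-x'$, with gain
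$$
\Gamma\le400\,n\,(9+\log_2n)\,h(\Sigma).
$$
\end{theorem}

{\it Proof}: By scaling $B$, assume $h(\Sigma)=1$. Round each $\tau_j$ up to a power of two, and let $T_1<\dots<T_r$ be the distinct values obtained. Then $r\le n$. Put $T_0=1/(4a_1)$, $\lambda_k=1/(4T_k)$ and $R_k=R(T_k)$. Since $R_0=I$ and $R_r=0$, the matrices $\Theta_k=R_{k-1}-R_k$, $1\le k\le r$, add up to $I$. Write $W_k=W(T_k)$ for $k\ge1$, and $W_0=0$.

Fix $k\ge1$ and let $j$ be the first index with $\tau_j>T_{k-1}$. Then $T_k/2<\tau_j\le T_{k-1}+1/a_j$, so $\lambda_{k-1}\le1/T_k$ or $a_j\le4/T_k$. For every $i\ge j$ we thus have $T_k\min(a_i,\lambda_{k-1})\le\min(4,a_iT_k)$, and also $3\tau_i/T_k>1$. Hence
$$
S(T_k)\le S(T_{k-1})\le4W_k/T_k.
$$
For $t\le4T_k$, inequality (\ref{eq:slow}) now gives $e^{\lambda_kt}\|\Theta_ke^{At}B\|\le32e\,W_k/T_k$. For $t\ge4T_k$, write $\Theta_k=(I-R_k)-(I-R_{k-1})$ and use (\ref{eq:fast}):
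$$
e^{\lambda_kt}\|\Theta_ke^{At}B\|\le\frac{12W_k}{T_k}+\frac{12W_{k-1}}{T_{k-1}}\,e^{1-T_k/T_{k-1}}\le\frac{12(W_k+W_{k-1})}{T_k},
$$
since $se^{1-s}\le1$. Both bounds are at most $\gamma_k=(87W_k+12W_{k-1})/T_k$. Define
$$
V^k(x,x')=|x-x'|_k,\qquad|x|_k=\sup_{t\ge0}e^{\lambda_kt}\|\Theta_ke^{At}x\|.
$$
These seminorms are finite by Lemma~\ref{lem:cut}. They satisfy (\ref{eq:cover}) because $\sum_k\Theta_k=I$. We have $|e^{At}x|_k\le e^{-\lambda_kt}|x|_k$ and $|Bu|_k\le\gamma_k\|u\|$, so the variation of constants formula gives (\ref{eq:decay}).

The gain is $\sum_k4T_k\gamma_k\le396\sum_kW_k$. To bound this, sum the $j$-th term of $W(T)$ over all powers of two $T$. At most $1+\log_2(12n)$ of them lie in $[1/(4a_j),3\tau_j]$, and those on either side of this interval contribute at most $2$. The total is at most $9+\log_2n$ for each $j$.~$\blacksquare$

\subsection{A Matching Lower Bound}

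In the last proof, a cluster of eigenvalues is paid for at about $\log n$ different rates. We now build a system where this cannot be avoided. It has one input for each of many frequency bands, and all inputs pass through the same all-pass filter with a pole of multiplicity $m$. Each band will cost an amount of order $m$, and each will require a different rate.

The common filter spreads a pulse out in time, which would lower this cost. We undo the spreading by a delay equalizer, a classical device of filter design. The first lemma controls its degree. Let
$$
\zeta(\omega)=\frac{\omega^2}{(1+\omega^2)^{3/2}}.
$$

\begin{lemma}\label{lem:eq}
Let $D\ge2$, $\eta=D^{-2}$ and $t_0=2D^5$. There is a Blaschke product $\beta_D$ with real coefficients, of degree at most $CD^{15}$ and with all zeros on the line $\re z=-\eta$, such that for $0<\alpha\le\eta$,
$$
\int_\R\Big|\frac{\beta_D'}{\beta_D}(i\omega)+\frac{2D}{\alpha^2+\omega^2}-t_0\Big|^2\zeta(\omega)^2\,d\omega\le C.
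$$
\end{lemma}

{\it Proof}: Let $\rho=\frac1{2\pi}\big(t_0-\frac12D^3P_\eta\big)$. This function is even, is monotone on each half-line, and takes values in $[t_0/4\pi,t_0/2\pi]$. The Poisson kernels satisfy $\int P_\eta=2\pi$ and $P_\eta*P_\eta=2\pi P_{2\eta}$. Therefore
\begin{equation}\label{eq:poisson}
\int_\R P_\eta(\omega-\xi)\rho(\xi)\,d\xi=t_0-\frac{2D}{4\eta^2+\omega^2}.
\end{equation}
Define the odd function $\xi(s)$ by $\int_0^{\xi(s)}\rho=s$. Let $L=\lceil t_0^3\rceil$ and $\Omega=\xi(L)\ge2\pi t_0^2$. Take as zeros of $\beta_D$ the $2L$ points $-\eta+i\xi(l+\frac12)$, $-L\le l<L$. They come in conjugate pairs.

By (\ref{eq:delay}), $(\beta_D'/\beta_D)(i\omega)$ is the midpoint sum, with unit steps, for
$$
\int_{-L}^LP_\eta(\omega-\xi(s))\,ds=\int_{-\Omega}^\Omega P_\eta(\omega-\xi)\rho(\xi)\,d\xi.
$$
The error of the midpoint rule is at most $1/8$ of the total variation of the derivative of the integrand. This derivative is $-P_\eta'(\omega-\xi)/\rho(\xi)$ at $\xi=\xi(s)$, and its variation is at most $C\eta^{-2}/t_0\le C$.

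The part of the integral (\ref{eq:poisson}) with $|\xi|>\Omega$ is at most $t_0$ for all $\omega$. It is at most $Ct_0\eta/\Omega\le C$ for $|\omega|\le\Omega/2$. We have $\zeta\in L_2$ and $t_0^2\int_{|\omega|>\Omega/2}\zeta^2\le4t_0^2/\Omega\le1$. This proves the claimed estimate with $2\eta$ in place of $\alpha$. Finally,
$$
\zeta(\omega)\Big|\frac{2D}{\alpha^2+\omega^2}-\frac{2D}{4\eta^2+\omega^2}\Big|\le\frac{8D\eta^2}{4\eta^2+\omega^2},
$$
and the right side has $L_2$ norm at most $CD\sqrt\eta=C$.~$\blacksquare$

\medskip
For an integer $m$ and $2\le D\le m^{1/20}$, put
$$
\theta_D=b_{-D/m}^{\,m}\;b_{-1}^{\,2}\;\beta_D.
$$
The next lemma shows that, within one band, only rates of order $1/m$ are efficient.

\begin{lemma}\label{lem:band}
Let $\sigma>0$, and let $F$ be a strictly proper rational function that is the Laplace transform of a function $y$ with $|y(t)|\le e^{-\sigma t}$. If $\theta_DF$ has no pole in $\Cm$, then
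$$
m\sigma\,|(\theta_DF)(-1)|\le C\,m\sigma\,e^{-m\sigma/4}+2m\,e^{-D/2}.
$$
\end{lemma}

{\it Proof}: Put $\alpha=D/m\le\eta$, $s=\frac12\min(\sigma,\alpha)$, $z_0=s-1$ and $\chi=b_{-1}^2\beta_D$. Define
$$
U(z)=b_{s-\alpha}(z)^m\chi(z-s),\qquad G(z)=U(z)F(z-s).
$$
Then
$$
G(z)=\Big(\frac{z-s-\alpha}{z+s-\alpha}\Big)^m(\theta_DF)(z-s).
$$
So $G$ has no pole in $\Cm$, and
\begin{equation}\label{eq:shift}
|(\theta_DF)(-1)|=\Big(1-\frac{2s}{1+\alpha}\Big)^m|G(z_0)|\le e^{-ms}|G(z_0)|.
\end{equation}
On the imaginary axis, $|U|\le1$ and $|F(i\omega-s)|\le2/\sigma$. By the maximum principle, $|G(z_0)|\le2/\sigma$. If $\sigma\ge\alpha$, then $ms=D/2$ and the claim follows from (\ref{eq:shift}).

Now let $\sigma<\alpha$, so that $s=\sigma/2$. By (\ref{eq:shift}), it suffices to prove $|G(z_0)|\le C(1+ms)$. Let
$$
\psi(z)=\frac{z^2}{(1-z)^2(z-z_0)}.
$$
Since $-1\le z_0\le-3/4$, we have $|\psi(i\omega)|\le C\zeta(\omega)$ and $\|\psi\|_2+\|\psi'\|_2\le C$. Define $v\in L_2(\R)$ by $(\psi U)(i\omega)=\int_\R v(t)e^{i\omega t}\,dt$. The formulas of Cauchy and Plancherel give
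$$
\frac{z_0^2}{(1-z_0)^2}\,G(z_0)=\frac1{2\pi}\int_\R(\psi U)(i\omega)F(i\omega-s)\,d\omega=\int_0^\infty e^{st}y(t)v(t)\,dt.
$$
Thus $|G(z_0)|\le C\int_\R|v|$. By the Cauchy--Schwarz inequality with the weight $1+(t-t_0)^2$,
\begin{equation}\label{eq:l1}
\int_\R|v|\le C\big(\|\psi U\|_2+\|(\psi U)'-t_0\psi U\|_2\big)\le C+C\,\|\psi\cdot(U'/U-t_0)\|_2.
\end{equation}
By (\ref{eq:delay}),
$$
(U'/U)(i\omega)=mP_{\alpha-s}(\omega)+(\chi'/\chi)(i\omega-s).
$$
Since $|\partial_aP_a(\omega)|\le2/\omega^2$, the first term differs from $mP_\alpha(\omega)=2D/(\alpha^2+\omega^2)$ by at most $2ms/\omega^2$. The zeros and poles of $\chi$ lie at distance at least $\eta/2$ from the strip $-s\le\re z\le0$. So the second term differs from
$$
(\chi'/\chi)(i\omega)=(\beta_D'/\beta_D)(i\omega)+2P_1(\omega)
$$
by at most $CsD^{15}\eta^{-2}\le CD^{20}/m\le C$. We have $P_1\le2$, and both $\zeta$ and $\zeta/\omega^2$ belong to $L_2$. Lemma~\ref{lem:eq} therefore bounds (\ref{eq:l1}) by $C(1+ms)$.~$\blacksquare$

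\begin{theorem}\label{th:lower}
There is $c>0$ such that, for all sufficiently large $n$, some stable linear system $\Sigma$ of dimension $n$ with at most $\log_2n$ inputs has the following property. Every split bisimulation function for $\Sigma$, of any order, has gain
$$
\Gamma\ge c\,h(\Sigma)\,n\log n.
$$
\end{theorem}

{\it Proof}: Let $m=\lfloor n/2\rfloor$, and let $\mathcal D$ be the set of powers of two in $[m^{1/40},m^{1/20}]$. Then $c\log n\le|\mathcal D|\le\log_2n$. For each $D\in\mathcal D$, pass a scalar input $u_D$ through the filter
$$
\frac{-Dz}{(Dz+1)^2\,\beta_D(Dz)}.
$$
Add the outputs, and pass the sum through the common filter $b_{-1/m}(z)^{-m}$. All these filters are real and stable. With minimal realizations, the total dimension is at most $m+Cm^{3/4}\le n$. Add uncontrolled stable states to reach dimension $n$. We obtain matrices $A$ and $B$, with columns $B_D$, and a scalar output $\ell_0^Tx$. Since $b_{-1/m}(z)=b_{-D/m}(Dz)$,
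\begin{equation}\label{eq:transfer}
\ell_0^T(zI-A)^{-1}B_D=\frac{-Dz}{(1-Dz)^2\,\theta_D(Dz)}.
\end{equation}
On the imaginary axis, the squared moduli of these functions add up to
\begin{equation}\label{eq:hinf}
\sum_{D\in\mathcal D}\frac{D^2\omega^2}{(1+D^2\omega^2)^2}\le C.
\end{equation}

Let $\Sigma$ be this system in the coordinates $\tilde x=(\ell_0\ell_0^T+\varepsilon^2I)^{1/2}x$, so that $\|\tilde x\|^2=|\ell_0^Tx|^2+\varepsilon^2\|x\|^2$. By (\ref{eq:hinf}), $h(\Sigma)\le C$ when $\varepsilon>0$ is small enough. Take any split bisimulation function for $\Sigma$ and write it in the coordinates $x$. It satisfies (\ref{eq:int}), and
\begin{equation}\label{eq:out}
|\ell_0^Tx|\le\sum_kV^k(x,0).
\end{equation}

We now choose the state at which to test (\ref{eq:out}). The input $u_D$ excites only its own filter and the common one. Hence the vector function $\theta_D(z)(D^{-1}zI-A)^{-1}B_D$ has no pole in $\Cm$. Let $x_D$ be its value at $z=-1$, and let $x_*=\sum_Dx_D$. These are real vectors in the reachable subspace. By (\ref{eq:transfer}), $\ell_0^Tx_D=1/4$, so
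$$
\ell_0^Tx_*=|\mathcal D|/4.
$$

For $\sigma>0$, define a seminorm on the reachable subspace by
$$
N_\sigma(x)=\inf\Big\{\int_0^\infty e^{-\sigma t}\|u(t)\|\,dt\ :\ \int_0^\infty e^{At}Bu(t)\,dt=x\Big\},
$$
where $u$ is bounded and has compact support. Apply such an input in reversed time, starting from the origin, and compare with the zero trajectory. Since $V^k(0,0)=0$, inequality (\ref{eq:int}) gives
\begin{equation}\label{eq:reach}
V^k(x_*,0)\le\gamma_kN_{\lambda_k}(x_*).
\end{equation}

We claim that $N_\sigma(x_*)\le C/(m\sigma)$ for every $\sigma>0$. By the Hahn--Banach theorem, there is $\ell\in\R^n$ with $\ell^Tx_*=N_\sigma(x_*)$ and $|\ell^Tx|\le N_\sigma(x)$ for all reachable $x$. Testing with short pulses gives $\|\ell^Te^{At}B\|\le e^{-\sigma t}$. The function $y(t)=\ell^Te^{ADt}B_D$ is therefore bounded in modulus by $e^{-\sigma Dt}$. Its Laplace transform is $F(z)=D^{-1}\ell^T(D^{-1}zI-A)^{-1}B_D$, and $(\theta_DF)(-1)=D^{-1}\ell^Tx_D$. Apply Lemma~\ref{lem:band} with the rate $\sigma D$ and sum over $D$:
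$$
m\sigma N_\sigma(x_*)\le\sum_{D\in\mathcal D}\Big(C\,m\sigma D\,e^{-m\sigma D/4}+2m\,e^{-D/2}\Big)\le C.
$$
The first terms have a sum bounded independently of $m\sigma$, because $D$ runs through powers of two. The second terms have a bounded sum because $D\ge m^{1/40}$. This proves the claim.

Combining the claim with (\ref{eq:out}) and (\ref{eq:reach}), we obtain
$$
\frac{|\mathcal D|}4\le\sum_k\gamma_kN_{\lambda_k}(x_*)\le\frac Cm\sum_k\frac{\gamma_k}{\lambda_k}=\frac{C\,\Gamma}m.
$$
Hence $\Gamma\ge c\,n\log n$, while $h(\Sigma)\le C$.~$\blacksquare$

\subsection{Consequences for Interconnections}

For two stable linear subsystems, the classical small gain condition $h(\Sigma_1)h(\Sigma_2)<1$ makes the interconnection stable, so that it has a bisimulation function. We can now say how much of this range is guaranteed to be covered by Theorem~\ref{th:comp}.

\begin{corollary}
Let $\delta(n,r)$ be the supremum of the numbers $\delta\ge0$ with the following property: any two stable linear subsystems of dimension $n$ with $h(\Sigma_1)h(\Sigma_2)<\delta$ have split bisimulation functions of order at most $r$ with $\Gamma_1\Gamma_2<1$. For $n\ge2$,
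$$
\delta(n,r)=0\ \text{ if }r<n,\qquad
\frac c{(n\log n)^2}\le\delta(n,r)\le\frac C{(n\log n)^2}\ \text{ if }r\ge n.
$$
\end{corollary}

{\it Proof}: The lower bound on $\delta$ follows from Theorem~\ref{th:upper}. For the other claims, interconnect two copies of the system of Theorem~\ref{th:few}, with $\kappa\to\infty$, or of Theorem~\ref{th:lower}. Pad $B$ with zero columns so that it has $n$ columns, and scale it so that the lower bound on $\Gamma$ equals one. The finitely many $n$ not covered by Theorem~\ref{th:lower} are absorbed in $C$, since $\Gamma\ge h(\Sigma)$ implies $\delta(n,r)\le1$.~$\blacksquare$

\medskip
Two remarks delimit these results. First, the logarithm disappears if the inequalities may be coupled and their number is unrestricted. Let $J=I+\varepsilon A$ and $V^k=\|J^k(x-x')\|$ for $0\le k<r$. Close the chain with $V^r=|J^r(x-x')|$, where $|\cdot|\ge\|\cdot\|$ is a norm in which $e^{At}$ contracts exponentially. Then
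$$
\dot V^k\le\varepsilon^{-1}(V^{k+1}-V^k)+\|J^kB\|\,\|u-u'\|,\qquad k<r.
$$
This vector bisimulation function has gain $\varepsilon\sum_{k<r}\|J^kB\|+O(\|J^rB\|)$. As $r\to\infty$ and then $\varepsilon\to0$, the gain tends to $\int_0^\infty\|e^{At}B\|\,dt$, which is at most $2n\,h(\Sigma)$ by~\cite{GCP}. The order used here depends on the time scales of the system.

Second, the dimension does not control the loss for nonlinear systems. Consider the peak detector $\dot x=\max(u-x,\kappa(u-x))$ with $\kappa>1$. Two trajectories with the same initial state stay within $\|u-u'\|_\infty$ of each other. Yet a unit pulse of length $\varepsilon$ from the origin gives $x(t)=(1-e^{-\kappa\varepsilon})e^{\varepsilon-t}$ for $t\ge\varepsilon$. Letting $\varepsilon\to0$ in (\ref{eq:int}) yields $\sum_k\gamma_ke^{-\lambda_kt}\ge\kappa e^{-t}$, and hence $\Gamma\ge\kappa$.

\section{Conclusions}

We have determined how far Girard's composition theorem can be improved by giving each subsystem several decay rates. For stable linear systems of dimension $n\ge2$, exactly $n$ functions are needed in the worst case to keep the gain within a bounded factor of the $H_\infty$ norm. The worst-case factor is then of order $n\log n$, and further uncoupled functions do not change this order. We made no attempt to optimize the constants.

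Two questions remain. Our lower bound uses about $\log n$ inputs, and we do not know whether it holds with a single input. We also do not know whether coupled inequalities can remove the logarithm with only $O(n)$ functions.

\begin{thebibliography}{99}

\bibitem{Bellman} R.~Bellman. Vector Lyapunov functions. {\it J. SIAM Control}, 1, 1962.

\bibitem{Bourgain} J.~Bourgain. New Banach space properties of the disc algebra and $H^\infty$. {\it Acta Math.}, 152, 1984.

\bibitem{BD} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. {\it Systems Control Lett.}, 9, 1987.

\bibitem{CR} R.~R.~Coifman and R.~Rochberg. Representation theorems for holomorphic and harmonic functions in $L^p$. {\it Ast\'erisque}, 77, 1980.

\bibitem{DRW} S.~N.~Dashkovskiy, B.~S.~R\"uffer and F.~R.~Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. {\it SIAM J. Control Optim.}, 48, 2010.

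\bibitem{Girard} A.~Girard. A composition theorem for bisimulation functions. Technical note, 2007. arXiv:1304.5153.

\bibitem{GP07} A.~Girard and G.~J.~Pappas. Approximation metrics for discrete and continuous systems. {\it IEEE Trans. Automat. Control}, 52, 2007.

\bibitem{GCP} K.~Glover, R.~F.~Curtain and J.~R.~Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. {\it SIAM J. Control Optim.}, 26, 1988.

\bibitem{HVW} P.~S.~C.~Heuberger, P.~M.~J.~Van den Hof and B.~Wahlberg, editors. {\it Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, 2005.

\bibitem{KJ} I.~Karafyllis and Z.-P.~Jiang. A vector small-gain theorem for general nonlinear control systems. arXiv:0904.0755.

\bibitem{Matrosov} V.~M.~Matrosov. On the theory of stability of motion. {\it J. Appl. Math. Mech.}, 26, 1962.

\bibitem{Peller} V.~V.~Peller. {\it Hankel Operators and Their Applications}. Springer, 2003.

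\bibitem{Sim} Sharp similarity bounds for transient peaks of matrix powers and exponentials. Preprint, arXiv:2612.44172.

\bibitem{SZP} A.~Sootla, Y.~Zheng and A.~Papachristodoulou. On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities. arXiv:1910.02469.

\bibitem{ZA} M.~Zamani and M.~Arcak. Compositional abstraction for networks of control systems: a dissipativity approach. arXiv:1608.01590.

\end{thebibliography}

\end{document}
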